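# Exponential inequalities and almost sure rates for negatively associated random variables below the square root

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove exponential inequalities for negatively associated random variables in terms of the actual size of their partial sums. The hypothesis is that sums over $n$ consecutive indices have mean modulus at most $s(n)$, where $s$ is regular and grows at least like a small power of $n$. For identically distributed variables we obtain the almost sure bound $S_n=O(\log\log n\cdot s(n/\log\log n))$ under a necessary and sufficient moment condition. If the sequence is centered and stationary, with covariances that sum to zero and decay like $k^{-\lambda}$, $1<\lambda<2$, the bound is $n^{1-\lambda/2}(\log\log n)^{\lambda/2}$. For every such covariance function, this order is attained by a covariance stationary sequence, and it is attained up to a power of $\log\log\log n$ by a strictly stationary one.

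**AMS 2020 subject classifications:** Primary 60F15, 60E15; secondary 60G10.

**Keywords and phrases:** Covariance function, Exponential inequality, Law of the iterated logarithm, Negative association.

**Contents**

1. Introduction
2. Definitions, notation and main results
3. Preliminary results and proofs
4. Examples

## 1. Introduction

Rates in the strong law of large numbers are usually derived from exponential inequalities. For negatively associated (NA) random variables, studied systematically by Joag-Dev and Proschan [7], the standard inequalities are those of the independent case. Shao [14] proved a general comparison theorem to this effect, and maximal and Fuk–Nagaev inequalities of the same kind appear in [17, 18]. These bounds involve the sum of the individual variances, so they do not register the cancellation caused by negative dependence.

Jabbari, Jabbari and Azarnoosh [5] sought to express the almost sure rate of a bounded stationary NA sequence through its covariance function $\gamma$. For geometric covariances they gave the rate $(n/\log^2n)^{1/3}$ for the sample mean, and for polynomial covariances they obtained no rate. Sung [16] improved this to $(n/\log n)^{1/2}$. When $\sigma^2=\sum_{k\in\mathbb Z}\gamma(k)$ is positive, the law of the iterated logarithm of Shao and Su [15] gives the exact answer, and $\gamma$ enters only through $\sigma^2$.

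The shape of $\gamma$ can therefore matter only when $\sigma^2=0$. This is the hyperuniform case, which includes antipersistent fractional Gaussian noise and projection determinantal processes. There the methods above give no more than $S_n=o((n\log\log n)^{1/2})$, however small $\operatorname{Var}S_n$ may be.

This paper treats that case. Suppose that the sequence is centered, stationary and bounded, and that $\operatorname{Var}S_n=O(n^{2H})$ with $0<H<1/2$. We show that

$$\mathrm P\Big(\max_{k\le n}|S_k|>xn^H\Big)\le C\exp\big(-cx^{1/(1-H)}\big),\qquad S_n=O\big(n^H(\log\log n)^{1-H}\big)\quad\text{a.s.}$$

For the second statement, boundedness can be replaced by a moment condition that is also necessary. A Gaussian sequence would have the exponents $2$ and $1/2$ in place of $1/(1-H)$ and $1-H$. We construct NA sequences showing that our exponents cannot be improved, and for this conclusion the second example is strictly stationary. In particular, the classical normalization $(\operatorname{Var}S_n\log\log n)^{1/2}$ can be too small under negative association.

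Our general normalization has the form found by Klass [8] for independent identically distributed variables. Independent sums cannot grow more slowly than $\sqrt n$, and what is new here is that the formula remains valid below that scale. The proof doubles the length of a block repeatedly, as is customary for moment bounds under mixing conditions (see [10]). We apply the doubling to a Taylor remainder of the exponential function, so that only first moments of block sums are needed.

Section 2 contains the assumptions and the results. Section 3 contains the lemmas and the proofs of the upper bounds. In Section 4 we return to the two covariance functions considered in [5] and construct the extremal sequences.

## 2. Definitions, notation and main results

**Definition 2.1.** A family $\{X_i\}$ is NA if $\operatorname{Cov}(f(X_i,i\in A),g(X_j,j\in B))\le0$ for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $f,g$ for which the covariance exists.

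We use the following standard facts. Negative association is preserved by independent unions, by nondecreasing functions of disjoint groups of variables, by a change of all signs, and by limits in distribution. The expectation of a product of nonnegative nondecreasing functions of disjoint groups is at most the product of the expectations. Gaussian families with nonpositive correlations are NA.

For a finite interval $I$ of integers put $S_I=\sum_{i\in I}X_i$. Write $S_n=S_{[1,n]}$ and $S_n^*=\max_{k\le n}|S_k|$. A *dyadic block* is an interval $(k2^j,(k+1)2^j]$. Let $Lx=\log\max(x,e)$, $L_2x=L(Lx)$ and $L_3x=L(L_2x)$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumptions**

**(A1)** The variables $X_1,X_2,\dots$ are integrable and NA.

**(A2)** $\mathrm E|S_I|\le s(|I|)$ for every finite interval $I$.

**(A3)** The function $s:[1,\infty)\to(0,\infty)$ is nondecreasing, $s(x)/x$ is nonincreasing, and for some $H\in(0,1]$ and $\kappa\ge1$,

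$$s(x)\le\kappa(x/y)^Hs(y),\qquad1\le x\le y. \tag{2.1}$$

Define

$$a_n=L_2n\cdot s(n/L_2n). \tag{2.2}$$

**Remark 2.1.** Let the sequence be NA, centered and covariance stationary, with $\operatorname{Cov}(X_i,X_j)=\gamma(i-j)$ and $\gamma(0)>0$. Since $\gamma(k)\le0$ for $k\ne0$, the series $\sigma^2=\sum_{k\in\mathbb Z}\gamma(k)$ converges absolutely and is nonnegative. Moreover $\operatorname{Var}S_n=s(n)^2$, where

$$s(x)^2=\sigma^2x+2\sum_{k\ge1}\min(k,x)|\gamma(k)|. \tag{2.3}$$

This function satisfies (A2) and the two monotonicity conditions in (A3). Only (2.1) is a restriction, and any majorant satisfying (A3) may be used instead. With (2.3), the normalization is an explicit function of the covariances:

$$a_n^2=L_2n\Big\{\sigma^2n+2\sum_{k\ge1}\min(kL_2n,\,n)\,|\gamma(k)|\Big\}.$$

**Theorem 2.1.** *Assume (A1)–(A3) and let $p>1/H$ be an integer. There is $C=C(H,\kappa,p)$ such that the following hold for all $n$ and all real $q\in[1,n]$.*

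*(i) If $t\ge Cq\,s(n/q)$, then*

$$\mathrm P(S_n^*>t)\le2e^{-q}+Cn\max_{i\le n}\mathrm E\min\{|X_i/t|^p,1\}.$$

*(ii) If $\mathrm Ee^{|X_i|/M}\le2$ for all $i$, then*

$$\mathrm P\big(S_n^*>Cq\{s(n/q)+M(n/q)^{1/p}\}\big)\le2e^{-q}.$$

For $s(x)=Ax^H$, part (ii) gives

$$\mathrm P\big(S_n^*>C(A+M)q^{1-H}n^H\big)\le2e^{-q},\qquad1\le q\le n. \tag{2.4}$$

For bounded variables this is the inequality stated in the introduction.

**Theorem 2.2.** *Assume (A1)–(A3) and let the $X_i$ be identically distributed. Let $(d_n)$ be positive and nondecreasing, and suppose that for some $D,h>0$,*

$$d_{2n}\le Dd_n,\qquad d_m\le D(m/n)^hd_n\quad(m\le n). \tag{2.5}$$

*If $\sum_n\mathrm P(|X_1|>d_n)<\infty$, then*

$$\limsup_n\frac{|S_n|}{d_n}\le C(H,\kappa,h,D)\limsup_n\frac{a_n}{d_n}\quad\text{a.s.}$$

*If the series diverges, then $\limsup|S_n|/d_n=\infty$ a.s. The choice $d_n=a_n$ is always allowed. Thus $S_n=O(a_n)$ a.s. if and only if $\sum_n\mathrm P(|X_1|>a_n)<\infty$.*

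Taking $d_n=n^H(L_2n)^{1-H}$ and $d_n=n^{1/\alpha}$ gives the following.

**Corollary 2.3.** *Let the $X_i$ be NA and identically distributed, with $\mathrm E|S_I|\le A|I|^H$ for all intervals $I$, where $0<H<1$. Then*

$$S_n=O\big(n^H(L_2n)^{1-H}\big)\ \text{a.s.}\iff\mathrm E\frac{|X_1|^{1/H}}{(L_2|X_1|)^{(1-H)/H}}<\infty.$$

*For $0<\alpha<1/H$, we have $n^{-1/\alpha}S_n\to0$ a.s. if and only if $\mathrm E|X_1|^\alpha<\infty$.*

When $H<1/2$, the last assertion extends the Marcinkiewicz–Zygmund law past the exponent $2$. The next theorem concerns optimality.

**Theorem 2.4.** *Let $0<H<1/2$ and $\lambda=2-2H$.*

*(i) There is an NA sequence of variables uniform on $\{-\frac12,\frac12\}$, with $\operatorname{Var}S_I\le C|I|^{2H}$ for all intervals $I$, such that for every $n=2^m$,*

$$\mathrm P\big(S_{(2n,3n]}\ge cq^{1-H}n^H\big)\ge e^{-q},\qquad C\le q\le n, \tag{2.6}$$

*and*

$$\limsup_n\frac{S_n}{n^H(L_2n)^{1-H}}>0\quad\text{a.s.} \tag{2.7}$$

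*In (ii) and (iii), let $\gamma$ be any even function on $\mathbb Z$ with $\sum_k\gamma(k)=0$ and $c|k|^{-\lambda}\le-\gamma(k)\le C|k|^{-\lambda}$ for $k\neq0$.*

*(ii) There is an NA sequence of centered, identically distributed, sub-Gaussian variables with $\operatorname{Cov}(X_i,X_j)=\gamma(i-j)$ for which (2.7) holds.*

*(iii) There is a strictly stationary NA sequence of centered sub-Gaussian variables with covariance function $\gamma$ for which*

$$\limsup_n\frac{S_n}{n^H(L_2n)^{1-H}(L_3n)^{H-1/2}}>0\quad\text{a.s.}$$

By (2.6) with $q=\log n$, no Bernstein bound of the form $C\exp\{-ct^2/(\operatorname{Var}S_I+t)\}$ holds for the sequence in (i). We do not know whether the factor involving $L_3n$ in (iii) can be removed.

Geometric decay is handled by a separate argument.

**Theorem 2.5.** *Let the sequence be strictly stationary, centered and NA, with $\sigma^2=0$ and $|\gamma(k)|\le C\rho^{|k|}$ for some $\rho\in(0,1)$. Then $S_n=O(\log n)$ a.s. if and only if $\mathrm Ee^{c|X_1|}<\infty$ for some $c>0$.*

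## 3. Preliminary results and proofs

Fix an integer $p>1/H$, so that $p\ge2$. For $x\ge0$ put

$$r(x)=\sum_{k\ge p}\frac{x^k}{k!}.$$

The first lemma says that $\mathrm Er$ is almost subadditive when one summand has a small mean.

**Lemma 3.1.** *Let $U,V\ge0$ satisfy $\mathrm EU^kV^l\le\mathrm EU^k\,\mathrm EV^l$ for all $k,l\ge1$. Suppose that $\mathrm Er(U)\le w^p$, $\mathrm Er(V)\le w^p$ and $\mathrm EU\le u\le w\le1$. Then, for a constant $D_p$ depending only on $p$,*

$$\mathrm E\{r(U+V)-r(U)-r(V)\}\le D_pw^p\{w+(u/w)^{1/(p-1)}\}.$$

*Proof.* The left side is at most

$$\sum_{k,l\ge1,\ k+l\ge p}\frac{\mathrm EU^k}{k!}\,\frac{\mathrm EV^l}{l!}.$$

Both $p$th moments are at most $p!\,w^p$. For $1\le k,l<p$, Hölder's inequality gives $\mathrm EV^l\le p!\,w^l$ and

$$\mathrm EU^k\le(\mathrm EU)^{\frac{p-k}{p-1}}(\mathrm EU^p)^{\frac{k-1}{p-1}}\le p!\,w^k(u/w)^{1/(p-1)}.$$

Hence the terms with $k,l<p$ contribute at most $Cw^p(u/w)^{1/(p-1)}$. The same bounds show that $\sum_{k\ge1}\mathrm EU^k/k!\le Cw$, and likewise for $V$. So the terms with $k\ge p$ or $l\ge p$ contribute at most $Cw^{p+1}$. ∎

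**Lemma 3.2.** *Assume (A3). There are $\eta\in(0,1)$ and $B\ge1$, depending only on $H,\kappa,p$, with the following property. Let $Y_1,\dots,Y_n$ be NA, with $\mathrm E(\sum_{i\in I}Y_i)^+\le s(|I|)$ for all intervals $I\subset[1,n]$. If $1\le q\le n$ and $\theta>0$ satisfy*

$$\theta s(n/q)\le\eta,\qquad\frac nq\max_i\mathrm Er(\theta Y_i^+)\le\eta, \tag{3.1}$$

*then $\mathrm P(\max_{k\le n}\sum_{i\le k}Y_i>Bq/\theta)\le e^{-q}$.*

*Proof.* Put $Y_i=0$ for $i>n$, and choose $J\ge0$ with $n/(2q)<2^J\le n/q$. For an interval $I$, let $T_I=\sum_{i\in I}Y_i$. Let $P_I$ be the largest sum of the $Y_i$ over an initial segment of $I$, the empty segment included. Then $P_I$ is a nonnegative nondecreasing function of $(Y_i,i\in I)$. Let $R_j$ be the maximum of $\mathrm Er(\theta P_I)$ over dyadic blocks of length $2^j$.

*One doubling.* Let $I,I'$ be the left and right halves of a dyadic block of length $2^{j+1}$. Put $U=\theta T_I^+$ and $V=\theta P_{I'}$. We have $\theta P_{I\cup I'}\le\max(\theta P_I,U+V)$ and $U\le\theta P_I$. Therefore

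$$r(\theta P_{I\cup I'})\le r(\theta P_I)+r(U+V)-r(U).$$

By negative association, $U$ and $V$ satisfy the product condition of Lemma 3.1. Write $u_j=\theta s(2^j)$. If $R_j\le w^p$ and $u_j\le w\le1$, it follows that

$$R_{j+1}\le2w^p+D_pw^p\{w+(u_j/w)^{1/(p-1)}\}. \tag{3.2}$$

*Iteration.* Let $\beta=\min\{1/p,\ (H-1/p)/(p-1)\}>0$. Choose $\varepsilon\in(0,1/2]$ so small that

$$\prod_{k\ge1}(1+2D_p\varepsilon2^{-\beta k})\le2,$$

and set $\eta=\varepsilon^p/\kappa$. For $0\le j\le J$ define $w_j>0$ by

$$w_j^p=\varepsilon^p2^{j-J}\prod_{i<j}\big(1+2D_p\varepsilon2^{-\beta(J-i)}\big).$$

Then $\varepsilon2^{-(J-j)/p}\le w_j\le2\varepsilon2^{-(J-j)/p}\le1$. By (2.1) and (3.1), $u_j\le\varepsilon^p2^{-(J-j)H}$. Consequently $u_j\le w_j$ and

$$w_j+(u_j/w_j)^{1/(p-1)}\le3\varepsilon2^{-\beta(J-j)}.$$

Condition (3.1) gives $R_0\le w_0^p$. By (3.2), $R_j\le w_j^p$ implies $R_{j+1}\le w_{j+1}^p$ for $j<J$. Hence $R_J\le1$.

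*Conclusion.* For every dyadic block $I$ of length $2^J$, the moments of $\theta P_I$ of order less than $p$ are at most $p!$. Thus $\mathrm Ee^{\theta P_I}\le1+e\,p!$. The interval $[1,n]$ is covered by at most $3q$ such blocks, and the maximal partial sum is at most the sum of their $P_I$. By negative association,

$$\mathrm E\exp\Big(\theta\max_{k\le n}\sum_{i\le k}Y_i\Big)\le(1+e\,p!)^{3q}.$$

Markov's inequality finishes the proof, with $B=1+3\log(1+e\,p!)$. ∎

We quote the following form of the Borel–Cantelli lemma.

**Lemma 3.3** ([9]). *If $\sum_m\mathrm P(A_m)=\infty$, then*

$$\mathrm P(A_m\text{ i.o.})\ge\limsup_N\frac{(\sum_{m\le N}\mathrm P(A_m))^2}{\sum_{k,m\le N}\mathrm P(A_k\cap A_m)}.$$

In an NA sequence the events $\{X_n>x_n\}$ are pairwise negatively correlated, and so are the events $\{X_n<-x_n\}$. Also $|X_n|\le|S_n|+|S_{n-1}|$. Hence, for any positive nondecreasing $(d_n)$,

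$$\sum_n\mathrm P(|X_n|>Rd_n)=\infty\ \text{ for all }R>0\quad\Longrightarrow\quad\limsup_n|S_n|/d_n=\infty\ \text{ a.s.} \tag{3.3}$$

The next three lemmas serve the constructions in Section 4. Log-concave sequences are understood to be nonnegative and supported on an interval. They are closed under products and convolutions.

The measures in Lemma 3.4 were studied by Pemantle [13], and its proof follows his argument and that of Efron [2]. We use the theorem of Feder and Mihail [3] (see also [13]) in the following form. A measure on $\{0,1\}^N$ with a constant number of ones is NA if its coordinates are pairwise nonpositively correlated, and remain so after conditioning on the values of any set of coordinates.

**Lemma 3.4.** *For $\xi\in\{0,1\}^{2^k}$, put $N_I=\sum_{i\in I}\xi_i$. To each dyadic block $I\subset[1,2^k]$ attach a log-concave weight $w_I$, the weight of the whole interval being supported at one point. Then a probability measure proportional to $\prod_Iw_I(N_I)$ is NA.*

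*Proof.* Conditioning on coordinates only changes the weights of singletons. So it suffices to prove pairwise nonpositive correlation.

Let $z_I(a)$ be the total weight of the configurations in $I$ with $N_I=a$, counting only blocks contained in $I$. Write the law of $N_I$ as proportional to $z_Io_I$, where $o_I$ collects the remaining weights and $o_I=1$ for the whole interval. If $I',I''$ are the halves of $I$, then

$$z_I=w_I\cdot(z_{I'}*z_{I''}),\qquad o_{I'}(a)=\sum_bz_{I''}(b)\,(w_Io_I)(a+b).$$

Thus all $z_I$ and $o_I$ are log-concave.

Given $N_I=l$, the law of $N_{I'}$ is proportional to $z_{I'}(a)z_{I''}(l-a)$. It increases with $l$ in likelihood ratio order, and the same holds for $N_{I''}$. By induction on $|I|$, the function $\mathrm E(\xi_x\mid N_I=l)$ is nondecreasing in $l$ for every $x\in I$.

Now let $x\ne y$, and let $I$ be the smallest block containing both, say $x\in I'$ and $y\in I''$. The law of $(N_{I'},N_{I''})$ is proportional to $z_{I'}(a)z_{I''}(b)(w_Io_I)(a+b)$. Hence $N_{I''}$ is stochastically decreasing in $N_{I'}$. Given these two sums, the halves are independent. Therefore

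$$\operatorname{Cov}(\xi_x,\xi_y)=\operatorname{Cov}\big(\mathrm E(\xi_x\mid N_{I'}),\mathrm E(\xi_y\mid N_{I''})\big)\le0.\qquad∎$$

**Lemma 3.5.** *Let $T$ have a symmetric log-concave mass function $\nu$ on $\mathbb Z$, with variance $v>0$. Let $\mu\ge1$ be the least integer with $\nu(\mu)\le\nu(0)/2$. Then, with absolute constants:*

- *$c/\mu\le\nu(k)\le C/\mu$ for $|k|<\mu$;*
- *$v\le C\mu^2$, and $v\ge c\mu^2$ if $\mu\ge2$;*
- *$\mathrm E|T|^3\le Cv(1+\sqrt v)$.*

*Proof.* We have $\nu(0)/2<\nu(k)\le\nu(0)$ for $|k|<\mu$, and $\nu(k)\le\nu(0)2^{-\lfloor|k|/\mu\rfloor}$ for all $k$. This gives the first two assertions and $\mathrm ET^4\le C\mu^4$. So $\mathrm ET^4\le Cv^2$ if $\mu\ge2$. If $\mu=1$, then $\nu(k)\le\nu(1)2^{1-|k|}$ for $k\ne0$, so $\mathrm ET^4\le Cv$. Finally, $\mathrm E|T|^3\le(v\,\mathrm ET^4)^{1/2}$. ∎

The following criterion is a variant of the interpolation argument for Gaussian association in [6].

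**Lemma 3.6.** *Let $Z$ be a standard Gaussian vector. Let $\Phi_1,\dots,\Phi_N$ be Lipschitz functions with $\langle\nabla\Phi_i(z),\nabla\Phi_j(z')\rangle\le0$ for all $i\ne j$ and almost all $(z,z')$. Then $(\Phi_i(Z))_{i\le N}$ is NA.*

*Proof.* For Lipschitz $F,G$ and an independent copy $Z'$ of $Z$, the Gaussian covariance identity (see [4]) states that

$$\operatorname{Cov}(F(Z),G(Z))=\int_0^1\mathrm E\big\langle\nabla F(Z),\nabla G(tZ+\sqrt{1-t^2}\,Z')\big\rangle\,dt.$$

Take $F=f(\Phi_i,i\in A)$ and $G=g(\Phi_j,j\in B)$, where $A,B$ are disjoint and $f,g$ are smooth and nondecreasing with bounded gradients. The chain rule shows that the integrand is nonpositive. General $f,g$ follow by approximation. ∎

**Proof of Theorem 2.1.** It suffices to bound $\max_{k\le n}S_k$, with $e^{-q}$ in place of $2e^{-q}$, because $(-X_i)$ satisfies the same assumptions.

(i) Put

$$y=t/B,\qquad\delta=n\max_{i\le n}\mathrm E\min\{|X_i/y|^p,1\},\qquad q'=\min\{q,\log(\eta/\delta)\}.$$

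If $q'<1$, then $\delta>\eta/e$ and the assertion is trivial for large $C$. Otherwise let $Y_i=\min(X_i,y)$ and $\theta=q'/y$. The $Y_i$ are NA, and $\mathrm E(\sum_IY_i)^+\le s(|I|)$ because $Y_i\le X_i$.

By (A3), $q\,s(n/q)$ is nondecreasing in $q$. So $\theta s(n/q')\le Bq\,s(n/q)/t\le\eta$, provided $C\ge B/\eta$. Also $r(\theta Y_i^+)\le(Y_i^+/y)^pe^{q'}$, whence $n\,\mathrm Er(\theta Y_i^+)\le\delta e^{q'}\le\eta$. Lemma 3.2 applies with $q'$ in place of $q$, and $Bq'/\theta=t$. Therefore

$$\mathrm P\Big(\max_{k\le n}S_k>t\Big)\le\sum_{i\le n}\mathrm P(X_i>y)+e^{-q'}\le\delta+e^{-q}+\delta/\eta.$$

Since $\delta\le B^pn\max_i\mathrm E\min\{|X_i/t|^p,1\}$, this proves (i).

(ii) Take $Y_i=X_i$ and

$$\theta=\frac{\eta}{2\{s(n/q)+M(n/q)^{1/p}\}}.$$

Then $\theta M\le1$, so $\mathrm Er(\theta|X_i|)\le(\theta M)^p\,\mathrm Ee^{|X_i|/M}\le2(\theta M)^p$. Both conditions in (3.1) hold, and Lemma 3.2 gives the result. ∎

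**Proof of Theorem 2.2.** Choose an integer $p>\max(1/H,1/h)$. For $x>0$, let $j(x)$ be the least $j\ge0$ with $d_{2^j}\ge x$. By (2.5),

$$\sum_{j\ge0}2^j\min\{(x/d_{2^j})^p,1\}\le C2^{j(x)}\le C\big(1+\#\{n:d_n<x\}\big).$$

If $\sum_n\mathrm P(|X_1|>d_n)<\infty$, it follows that for every $\epsilon>0$,

$$\sum_j2^j\,\mathrm E\min\{|X_1/(\epsilon d_{2^j})|^p,1\}<\infty. \tag{3.4}$$

Let $C_0$ be the constant of Theorem 2.1, and let $\epsilon>2C_0\limsup a_n/d_n$. For large $j$, apply Theorem 2.1(i) with $n=2^j$, $q=2L_2n$ and $t=\epsilon d_n$. This is allowed because $q\,s(n/q)\le2a_n$. We have $e^{-q}=(j\log2)^{-2}$. By (3.4) and the Borel–Cantelli lemma, $S^*_{2^j}\le\epsilon d_{2^j}$ eventually. Hence $\limsup|S_n|/d_n\le D\epsilon$ a.s.

Suppose instead that the series diverges. Given $R$, (2.5) provides an integer $k$ with $Rd_n\le d_{kn}$ for all $n$. By monotonicity, $\sum_n\mathrm P(|X_1|>Rd_n)=\infty$, so (3.3) applies.

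It remains to check that $(a_n)$ is admissible. The function $q\,s(n/q)$ is nondecreasing in both variables and homogeneous of degree one. Since $L_2(2n)\le2L_2n$, the sequence $a_n$ is nondecreasing and $a_{2n}\le2a_n$. Since $n/L_2n$ is nondecreasing, (2.1) gives, for $m\le n$,

$$a_m/a_n\le\kappa(m/n)^H(L_2m/L_2n)^{1-H}\le\kappa(m/n)^H.\qquad∎$$

**Proof of Theorem 2.5.** Necessity follows from (3.3) with $d_n=Ln$.

For sufficiency, extend the sequence to a stationary NA sequence on $\mathbb Z$. Its spectral density is

$$\pi^{-1}\sum_{k\ge1}|\gamma(k)|(1-\cos k\omega)=O(\omega^2).$$

Hence $X_k=h_k-h_{k-1}$, where $(h_k)$ is a centered, strictly stationary linear filter of $(X_k)$ with bounded spectral density. The Cesàro means of $(h_k)$ tend to zero in $L^2$, so in $L^2$,

$$h_0=\lim_N\frac1N\sum_{j=1}^NS_{(-j,0]},\qquad-h_k=\lim_N\frac1N\sum_{j=1}^NS_{(k,k+j]}.$$

For $k\ge0$ it follows that $(h_0,-h_k)$ is NA and

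$$\operatorname{Cov}(h_0,h_k)=\sum_{i\le0,\ j>k}|\gamma(j-i)|\le C\rho^k.$$

Newman's inequality [11] (see also [5, Lemma 3.1]) now gives $\operatorname{Cov}(f(h_0),g(h_k))\le C\rho^k$ for nondecreasing 1-Lipschitz $f,g$.

Put $Q(t)=\mathrm P(h_0>t)$, and let $f,g$ rise linearly from $0$ to $1$ on $[t-1,t]$ and $[t/2-1,t/2]$ respectively. Then

$$Q(t)\le Q(t-1)Q(t/2-1)+C\rho^k+\mathrm P(S_k<-t/2).$$

By negative association, the last term is at most $e^{-ct/2}(\mathrm Ee^{c|X_1|})^k$. Taking $k=\lfloor\epsilon t\rfloor$ with small $\epsilon>0$, we obtain

$$Q(t)\le Q(t-1)Q(t/2-1)+Ce^{-c't}$$

for some $c'>0$. For large $t$ we have $Q(t/2-1)\le e^{-c'}/2$, and induction gives $Q(t)\le C'e^{-c't}$. The same argument applies to $-h_0$. By the Borel–Cantelli lemma, $S_n=h_n-h_0=O(\log n)$ a.s. ∎

**Remark 3.1.** When $n$ is a power of two, Theorem 2.1 uses (A2) only for dyadic blocks, so it also applies to fields. Consider a bounded centered NA field on $\mathbb Z^d$, $d\ge2$, whose sum over any box has variance at most a constant times the surface area. List the sites of a cube $\Lambda$ of side $R=2^m$ by repeated bisection, cycling through the coordinates. Then (2.4), with $H=(d-1)/(2d)$, gives

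$$\mathrm P\big(|S_\Lambda|>xR^{(d-1)/2}\big)\le C\exp\big(-cx^{2d/(d+1)}\big).$$

## 4. Examples

In the first two examples the sequence is strictly stationary, centered, bounded and NA, as in [5]. If $\sigma^2>0$, the order of $S_n$ is $(nL_2n)^{1/2}$ by [15], so we assume $\sigma^2=0$. The last two examples prove Theorem 2.4.

**Example 4.1.** Let $\gamma(k)=\rho_0\rho^k$ for $k\ge1$, with $\rho_0<0$ and $0<\rho<1$. By Theorem 2.5, the sample mean converges at rate at least $n/\log n$.

**Example 4.2.** Let $\gamma(k)=a_0k^{-\lambda}$ for $k\ge1$, with $a_0<0$. Summability forces $\lambda>1$. If $\lambda<2$, the function (2.3) is of order $x^{1-\lambda/2}$, and the sample mean converges at rate at least

$$(n/\log\log n)^{\lambda/2}.$$

If $\lambda\ge2$, Corollary 2.3 applies with every $H\in(0,1)$ and gives $S_n=o(n^\epsilon)$ a.s. for all $\epsilon>0$. We do not determine the exact order when $\lambda\ge2$.

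**Example 4.3 (proof of Theorem 2.4(i) and (ii)).** Put $b_j=2^{jH}$. For $n=2^m$, let $\mathrm P_m$ be the probability measure on $\{-\frac12,\frac12\}^{2n}$ proportional to

$$\mathbf 1\{S_{2n}=0\}\prod_{j=1}^m\ \prod_{I\text{ dyadic},\,|I|=2^j}e^{-|S_I|/b_j}.$$

This resembles the hierarchical Coulomb gas [1, 12], with a linear penalty in place of a quadratic one. The measure is invariant under a change of all signs, and it is NA by Lemma 3.4.

*Step 1: upper bound for the variances.* Let $I$ be a dyadic block of length $2^j$, $1\le j\le m$. By the proof of Lemma 3.4, the law of $S_I$ is proportional to $e^{-|k|/b_j}g(k)$ on $\mathbb Z$, with $g$ symmetric and log-concave. As $g$ is nonincreasing in $|k|$,

$$\mathrm ES_I^2\le\frac{\sum_kk^2e^{-|k|/b_j}}{\sum_ke^{-|k|/b_j}}=\frac1{2\sinh^2(1/(2b_j))}\le2b_j^2. \tag{4.1}$$

The final bound is trivial for $j=0$ and $j=m+1$.

*Step 2: lower bound for the variances.* Let $\nu_0$ be uniform on $\{\pm\frac12\}$, and let $\nu_j$ be the probability law proportional to $e^{-|k|/b_j}(\nu_{j-1}*\nu_{j-1})(k)$. This is the law of the sum over a block of length $2^j$ when only the weights within the block are retained. Its variance $v_j$ is positive and, as in (4.1), at most $2b_j^2$.

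Let $T$ have law $\nu_{j-1}*\nu_{j-1}$, with variance $v=2v_{j-1}$. By Jensen's inequality and Lemma 3.5,

$$v_j\ge\mathrm ET^2e^{-|T|/b_j}\ge v\exp\Big(-\frac{\mathrm E|T|^3}{vb_j}\Big)\ge v\exp\Big(-\frac{C(1+\sqrt v)}{b_j}\Big).$$

Thus $x_j=v_j/b_j^2\in(0,2]$ satisfies

$$x_j\ge2^{1-2H}x_{j-1}\exp\{-C(b_j^{-1}+\sqrt{x_{j-1}})\}.$$

So $x_j\ge cx_{j-1}$ always. Since $H<1/2$, we also have $x_j\ge x_{j-1}$ whenever $j$ is large and $x_{j-1}$ is below a fixed threshold. Therefore $\inf_jx_j>0$. The integer $\mu_j$ attached to $\nu_j$ by Lemma 3.5 then satisfies $cb_j\le\mu_j\le Cb_j$. Fix $j_0\ge1$ with $\mu_j\ge2$ for all $j\ge j_0$.

*Step 3: a large deviation.* Let $j_0\le j\le m$, $K=2^{m-j}$ and $\mu=\mu_j$. Under $\mathrm P_m$, the sums over the $2K$ blocks of length $2^j$ are distributed as independent variables $T_1,\dots,T_{2K}$ with law $\nu_j$, reweighted by

$$W=\mathbf 1\Big\{\sum_iT_i=0\Big\}\prod_{l=j+1}^m\ \prod_{|I|=2^l}e^{-|S_I|/b_l}.$$

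Below, $\mathrm P$ and $\mathrm E$ refer to the independent variables. First, $\mathrm EW\le\max_k\nu_j(k)\le C/\mu$.

Let $F_1$ be the event that $T_i\in[\mu/2,\mu)$ for all $i\le K$. Let $F$ be the event that, in addition, $-T_i\in[\mu/2,\mu)$ for all $i>K$. Lemma 3.5 gives $\mathrm P(F_1)\ge c^K$. On $F_1$, the sum $T_1+\dots+T_K$ takes at most $K\mu$ values. By symmetry and the Cauchy–Schwarz inequality,

$$\mathrm P\Big(F,\ \sum_iT_i=0\Big)=\sum_u\mathrm P(F_1,\ T_1+\dots+T_K=u)^2\ge\frac{c^{2K}}{K\mu}.$$

On $F$, the double product in $W$ is at least $\exp(-2K\mu\sum_{l>j}b_l^{-1})\ge e^{-CK}$. Hence $\mathrm P_m(F)\ge e^{-C_1K}$, where we may take $C_1\ge2^{j_0}$. On $F$ we also have $S_n\ge K\mu/2\ge cK^{1-H}n^H$.

Given $C_1\le q\le n$, choose a power of two $K$ with $q/(2C_1)<K\le q/C_1$. The corresponding $j$ lies in $[j_0,m]$, and we obtain

$$\mathrm P_m(S_n\ge cq^{1-H}n^H)\ge e^{-q}. \tag{4.2}$$

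*Step 4: the sequence.* Place independent samples from $\mathrm P_m$ on the intervals $(2^{m+1},2^{m+2}]$, $m\ge0$, and one more sample from $\mathrm P_0$ on $\{1,2\}$. The resulting sequence $(\xi_i)$ is NA.

A dyadic block either lies within one sample or has sum zero, so (4.1) holds for all dyadic blocks. Any interval $I$ is a disjoint union of dyadic blocks, at most two of each length. Hence $\operatorname{Var}S_I\le C|I|^{2H}$.

Inequality (4.2) is (2.6). For $n=2^m$ we have $S_{3n}=S_{(2n,3n]}$, and these variables are independent for different $m$. Taking $q=\log m$ and using the second Borel–Cantelli lemma, we obtain (2.7) along the indices $3\cdot2^m$. This proves (i).

*Step 5: prescribing the covariance.* Let $x\ne y$ belong to the same sample. Let $I',I''$, of length $2^j$, be the halves of the smallest dyadic block containing both. By the symmetries of the binary tree and (4.1),

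$$|\operatorname{Cov}(\xi_x,\xi_y)|=4^{-j}|\operatorname{Cov}(S_{I'},S_{I''})|\le2\cdot2^{-j\lambda}\le8|x-y|^{-\lambda}.$$

Also $\sum_y\operatorname{Cov}(\xi_x,\xi_y)=0$, since each sample has sum zero. For small $\varepsilon>0$, the matrix

$$\Gamma(x,y)=\gamma(x-y)-\varepsilon^2\operatorname{Cov}(\xi_x,\xi_y),\qquad x,y\ge1,$$

therefore has nonpositive off-diagonal entries and nonnegative row sums. By diagonal dominance, it is the covariance of a centered Gaussian sequence $(G_i)$. This sequence is NA, and we take it independent of $(\xi_i)$.

The variables $X_i=\varepsilon\xi_i+G_i$ are NA, identically distributed and sub-Gaussian, with covariance function $\gamma$. By (2.3), $\operatorname{Var}\sum_{i\le n}G_i\le Cn^{2H}$. Along $n=3\cdot2^m$, the Gaussian sums are thus $O(n^H\sqrt{\log m})$ a.s. This is negligible in (2.7), which proves (ii). ∎

**Example 4.4 (proof of Theorem 2.4(iii)).** Fix a small $\delta>0$. For $m\ge m_0$, let $K_m$ be the least power of two not smaller than $\delta\log m/\log\log m$, and put

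$$n_m=4^m,\qquad\ell_m=n_m/K_m,\qquad\tau_m=2\sqrt{\log K_m}.$$

We take $m_0$ so large that $2\le K_m\le n_m$ and $\ell_{m+1}\ge2\ell_m$. Let $Z_{m,i}$, $i\in\mathbb Z$, be independent standard normal variables. Define

$$Y_{m,i}=\ell_m^{-1/2}\sum_{k=0}^{\ell_m-1}Z_{m,i-k},\qquad\psi_{m,i}=(Y_{m,i}-\tau_m)^+,\qquad V_{m,i}=\ell_m^{-\lambda/2}(\psi_{m,i}-\psi_{m,i-n_m}).$$

The series $V_i=\sum_mV_{m,i}$ converges in $L^2$ and defines a centered strictly stationary sequence.

*Step 1: the covariance.* We have $\mathrm E\psi_{m,i}^2\le e^{-\tau_m^2/2}=K_m^{-2}$. So the covariance function of $(V_{m,i})_i$ is bounded by $4\ell_m^{-\lambda}K_m^{-2}\le4n_m^{-\lambda}$. It vanishes at lags of size $2n_m$ or more, and it sums to zero. Hence the covariance function $\gamma_V$ of $(V_i)$ sums to zero and satisfies $|\gamma_V(k)|\le C|k|^{-\lambda}$ for $k\ne0$.

For small $\varepsilon>0$, the function $\gamma-\varepsilon^2\gamma_V$ sums to zero and is at most $-c|k|^{-\lambda}$ for $k\ne0$, with $c$ independent of $\varepsilon$. It is therefore the covariance of a centered stationary Gaussian sequence $(G_i)$, which we take independent of the $Z_{m,i}$. Put $X_i=G_i+\varepsilon V_i$. This sequence is strictly stationary with covariance function $\gamma$. It is sub-Gaussian by Gaussian concentration, because $\sum_m\ell_m^{-\lambda}<\infty$.

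*Step 2: negative association.* The correlations of $(Y_{m,i})_i$ lie in $[0,1]$ and vanish at lags of size $\ell_m$ or more. The derivative of $y\mapsto(y-\tau_m)^+$ lies in $[0,1]$. For $i\ne j$ and almost all $z,z'$, it follows that

$$\sum_m\langle\nabla V_{m,i}(z),\nabla V_{m,j}(z')\rangle\le2\sum_{m:\,\ell_m>|i-j|}\ell_m^{-\lambda}\le C|i-j|^{-\lambda},$$

and the same bound holds for partial sums over $m$.

Write a finite section of $(G_i)$ as a linear image of a standard Gaussian vector. Its gradients have inner products $\operatorname{Cov}(G_i,G_j)\le-c|i-j|^{-\lambda}$. For small $\varepsilon$, Lemma 3.6 shows that $G_i+\varepsilon\sum_{m\le N}V_{m,i}$ is NA for every $N$. Letting $N\to\infty$ shows that $(X_i)$ is NA.

*Step 3: large values.* Drop the index $m$ from $n,\ell,K,\tau$, and put

$$A_m=\sum_{\ell<i\le n}Y_{m,i},\qquad B_m=\sum_{-n<i\le0}\psi_{m,i},\qquad E_m=\{A_m\ge3\tau n,\ B_m\le\tau n\}.$$

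The variables $A_m$ and $B_m$ are independent. The Gaussian variable $A_m$ involves at most $n$ of the $Z_{m,i}$, with coefficients summing to $(n-\ell)\sqrt\ell$. Hence $\operatorname{Var}A_m\ge n\ell/4$. Also $\mathrm EB_m\le n/K\le\tau n/2$. If $\delta$ is small, then for large $m$,

$$\mathrm P(E_m)\ge\tfrac12e^{-C\tau^2K}\ge1/m.$$

On $E_m$,

$$\sum_{i=1}^nV_{m,i}\ge\ell^{H-1}(A_m-\tau n-B_m)\ge\tau K^{1-H}n^H=:t_m.$$

The number $t_m$ is of order $n^H(L_2n)^{1-H}(L_3n)^{H-1/2}$.

The remainder $S_n-\varepsilon\sum_{i\le n}V_{m,i}$ is independent of $E_m$. It is centered, and its variance is at most $\operatorname{Var}S_n\le Cn^{2H}=o(t_m^2)$. The event $F_m$ that it exceeds $-\varepsilon t_m/2$ therefore has probability tending to one, so $\mathrm P(E_m\cap F_m)\sim\mathrm P(E_m)$.

The events $E_m$ are independent and $\sum_m\mathrm P(E_m)=\infty$. By Lemma 3.3, $E_m\cap F_m$ occurs infinitely often a.s. On this event $S_{n_m}\ge\varepsilon t_m/2$, which proves (iii). ∎

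## References

[1] Chatterjee, S. (2019). Rigidity of the three-dimensional hierarchical Coulomb gas. *Probab. Theory Related Fields* **175** 1123–1176.

[2] Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** 272–279.

[3] Feder, T. and Mihail, M. (1992). Balanced matroids. *Proc. 24th ACM Symposium on Theory of Computing* 26–38.

[4] Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* **4** 651–668.

[5] Jabbari, H., Jabbari, M. and Azarnoosh, H.A. (2009). An exponential inequality for negatively associated random variables. *Electron. J. Stat.* **3** 165–175.

[6] Joag-Dev, K., Perlman, M.D. and Pitt, L.D. (1983). Association of normal random variables and Slepian's inequality. *Ann. Probab.* **11** 451–455.

[7] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

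[8] Klass, M.J. (1976, 1977). Toward a universal law of the iterated logarithm, I and II. *Z. Wahrsch. Verw. Gebiete* **36** 165–178 and **39** 151–165.

[9] Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

[10] Merlevède, F. and Peligrad, M. (2013). Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples. *Ann. Probab.* **41** 914–960.

[11] Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74** 119–128.

[12] Nishry, A. and Yakir, O. (2024). Large charge fluctuations in the hierarchical Coulomb gas. arXiv:2403.03603.

[13] Pemantle, R. (2000). Towards a theory of negative dependence. *J. Math. Phys.* **41** 1371–1390.

[14] Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13** 343–356.

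[15] Shao, Q.-M. and Su, C. (1999). The law of the iterated logarithm for negatively associated random variables. *Stochastic Process. Appl.* **83** 139–148.

[16] Sung, S.H. (2009). An exponential inequality for negatively associated random variables. *J. Inequal. Appl.* **2009**, Article 649427.

[17] Zhang, L.-X. (2006). Maximal inequalities and a law of the iterated logarithm for negatively associated random fields. arXiv:math/0610511.

[18] Zhang, W. (2020). Some deviation inequalities for sums of negatively associated random variables. arXiv:2005.01949.
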